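# The Critical Number of Agents for Consensus via Non-Coherent Over-the-Air Energy Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can aggregate states over the air, with no channel knowledge, by dividing the received data energy by the received pilot energy. Yang et al. observed in a noisy five-agent simulation that this protocol diverges. We separate the effect of non-coherent transmission from that of noise. On the noiseless complete network with i.i.d. Rayleigh fading, self-links included, the protocol achieves almost sure consensus if and only if there are $N\le5$ agents. With six or more, every state grows exponentially. For distinct initial states and weak noise, this divergence extends to all directed, time-varying Rayleigh networks in which no link supplies more than one sixth of a receiver's total mean gain. On the complete network with $N\le 5$, weak noise of power $\sigma^2$ causes growth with exponent $\Theta(\sigma^{\kappa_N})$, where $\kappa_5<1/2$. Without noise, a constant stepsize restores consensus on the complete network, and the critical stepsize is $(4+o(1))/\ln N$.

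## I. Introduction

Over-the-air aggregation gives each agent a weighted sum of its neighbors' signals in one channel use, but the weights are unknown. Molinari, Stańczak and Raisch [2] normalize them by sending a constant pilot through the same channels and dividing one received value by the other. With positive channel coefficients, the quotient is a convex combination of the transmitted values, and the theory of stochastic matrices gives consensus.

Phases are hard to align in a decentralized network. Yang, Chen, Huang, Dey and Shi [1], Michelusi [3], and Deng, Chen and Larsson [4] therefore use estimates that are linear in the received energies. As a baseline, [1, Sec. V] simulates the non-coherent form of [2], which divides two energies. With five agents and noise at $-60$ dB the states diverge, and the failure is attributed to noise and to the lack of synchronization.

Which of the two impairments is responsible? We know of no analysis of this protocol. It does not preserve the convex hull of the states, and its updates have infinite mean. Thus neither the argument of [2] nor the mean square method of [1] applies.

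In this paper, we show that the answer changes between five and six agents. The contributions are as follows.

1. On the complete network of [1, Sec. V] without noise, consensus holds exactly when $N\le5$. We give the exact convergence exponent and the order of the logarithmic bias.
2. On that network with $N\le5$, all sufficiently weak noise causes divergence, with a growth exponent of order $\sigma^{\kappa_N}$. For five agents, this exponent vanishes more slowly than the fourth root of the noise power.
3. On that network without noise, the critical constant stepsize is $(4+o(1))/\ln N$.
4. On directed and time-varying networks with weak noise and distinct initial states, divergence follows if no link has more than a $1/6$ share of a receiver's mean gain. The constant $1/6$ cannot be replaced by $1/5$.

Several tools come from elsewhere. The equation defining $\kappa_N$ is Kesten's [5]. Fractional powers of a small perturbation in a growth exponent were found by Derrida and Hilhorst [6] for products of $2\times2$ random matrices, and proved in [7]. Power and logarithmic test functions near an invariant set follow Baxendale and Stroock [8]. We prove the required nonlinear statements directly.

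Section II gives the model, and Section III treats the complete network. Section IV covers time-varying topology. Section V contains the one numerical evaluation that the proofs need, and Section VI concludes.

*Notations:* For $v\in\mathbb R^n$, let $\bar v=\frac1n\sum_jv_j$, $\operatorname{var}(v)=\frac1n\sum_j(v_j-\bar v)^2$ and $\operatorname{sd}(v)=\sqrt{\operatorname{var}(v)}$. Positive constants $c,C$ may change between lines. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. System Description

### A. Multi-agent Systems

There are $N\ge2$ agents with deterministic initial states $x_i(0)>0$. Let $r_i(k)=\sqrt{x_i(k)}$ and $V(k)=\sum_i(x_i(k)-\bar x(k))^2$.

**Definition 1.** The system achieves *almost sure consensus* if all $x_i(k)$ converge a.s. to one finite random variable $x^*$.

**Definition 2.** The system *diverges exponentially* if $\liminf_k k^{-1}\ln x_i(k)>0$ a.s. for every $i$.

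### B. Noisy and Non-coherent Over-the-air Aggregation

At step $k$, agent $j$ sends $r_j(k)$ and the pilot $1$. Agent $i$ measures
$$y_i^{(1)}(k)=\Big|\sum_jh_{ij}(k)r_j(k)+n_i(k)\Big|^2,\qquad y_i^{(2)}(k)=\Big|\sum_jh_{ij}(k)+n_i'(k)\Big|^2 .$$
The variables $h_{ij}(k)\sim\mathcal{CN}(0,\Lambda_{ij}(k))$ and $n_i(k),n_i'(k)\sim\mathcal{CN}(0,\sigma_i^2)$ are all independent. The mean gains are deterministic, with $\sum_j\Lambda_{ij}(k)>0$. Let $\mathcal F_k$ be generated by the channels and noises before step $k$.

**Remark 1.** In [1], one symbol denotes the noise in both measurements. We take the two noises to be independent because the messages occupy different channel uses. The noiseless results do not depend on this choice.

Suppressing $k$, define
$$P_{ij}=\frac{\Lambda_{ij}}{\sum_l\Lambda_{il}},\quad \zeta_i=\frac{\sigma_i^2}{\sum_l\Lambda_{il}},\quad m_i=\frac{(Pr)_i}{1+\zeta_i},\quad q_i=\frac{(Px)_i+\zeta_i}{1+\zeta_i},$$
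and let $s_i=(q_i-m_i^2)^{1/2}$ and $u_i=s_i/m_i$. Without noise, $u_i$ is the relative spread of the amplitudes heard by agent $i$.

### C. Consensus Protocol

The protocol simulated in [1] is
$$x_i(k+1)=y_i^{(1)}(k)\big/y_i^{(2)}(k).\tag{1}$$
We also consider a stepsize $\alpha\in(0,1]$ applied to the amplitudes:
$$r_i(k+1)=(1-\alpha)r_i(k)+\alpha\sqrt{y_i^{(1)}(k)\big/y_i^{(2)}(k)}.\tag{2}$$

**Assumption 1.** As in [1, Sec. V], $\Lambda_{ij}(k)=1$ for all $i,j,k$, including $i=j$, and $\sigma_i=\sigma$. The initial states are not all equal.

Under Assumption 1, we drop the agent index from $m,q,s,u$ and $\zeta=\sigma^2/N$.

## III. Convergence Analysis

The analysis starts from the exact law of one step. For $z\in\mathbb C$, put $Y^u(z)=(|1+uz|-1)/u$ if $u>0$, and $Y^0(z)=\operatorname{Re}z$.

**Lemma 1.** There are i.i.d. variables $Z_i(k)$ with density $\pi^{-1}(1+|z|^2)^{-2}$, with $Z(k)$ independent of $\mathcal F_k$, such that:

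- a) $\sqrt{y_i^{(1)}/y_i^{(2)}}=|m_i+s_iZ_i|=m_i+s_iY^{u_i}(Z_i)$.
- b) $y_i^{(1)}/y_i^{(2)}=q_ie^{\xi_i}$. Conditionally on $\mathcal F_k$, we have $\mathbb E\xi_i=0$, $\mathbb E\xi_i^4\le C$, and $\mathbb E\xi_i^2\le C_b\min(u_i,1)^b$ for each $b\in(0,2)$.
- c) $|Y^u(z)|\le|z|$ and $|Y^u(z)-\operatorname{Re}z|\le u|z|^2/2$. The density of $Y^u(Z_i)$ is at most $\pi/2$.
- d) $X_i=\operatorname{Re}Z_i$ has density $\frac12(1+x^2)^{-3/2}$ and is a scale mixture of centered Gaussians.

*Proof:* See Appendix A.

Near consensus, each noiseless step on the complete network thus multiplies the spread by approximately $A_N$, where
$$A_n=\operatorname{sd}(X_1,\dots,X_n),\qquad \lambda_n=\mathbb E\ln A_n .$$

**Lemma 2.**

- a) For $2\le n\le5$, we have $\lambda_n<0$, and $\mathbb EA_n^\kappa=1$ has a unique root $\kappa_n\in(0,2)$. Moreover, $\kappa_5<1/2$.
- b) With $\delta=0.003$, for all $a\in\mathbb R^6$ and $s\in(0,\infty)^6$,
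$$\mathbb E\ln\operatorname{var}\big((a_j+s_jX_j)_{j\le6}\big)\ge\frac16\sum_{j=1}^6\ln s_j^2+\delta .$$

*Proof:* See Appendix B.

**Theorem 1.** Let Assumption 1 hold with $\sigma=0$, and use protocol (1).

- a) If $N\le5$, the system achieves almost sure consensus with $x^*>0$, and $k^{-1}\ln V(k)\to2\lambda_N<0$ a.s.
- b) If $N\ge6$, the system diverges exponentially.

*Proof:* See Appendix C.

**Theorem 2.** In the setting of Theorem 1 a), $\mathbb Ex^*=\infty$ and
$$\mathbb E\ln\frac{x^*}{\bar x(0)}\asymp u(0)^{\kappa_N},$$
with constants depending only on $N$.

*Proof:* See Appendix C.

**Theorem 3.** Let Assumption 1 hold with $N\le5$. There are $\sigma_0,c,C>0$, depending only on $N$, such that for $0<\sigma\le\sigma_0$, protocol (1) satisfies
$$c\,\sigma^{\kappa_N}\le\liminf_{k\to\infty}\frac{\ln x_i(k)}k\le\limsup_{k\to\infty}\frac{\ln x_i(k)}k\le C\sigma^{\kappa_N}\quad\text{a.s. for all } i.$$

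*Proof:* See Appendix D.

**Remark 2.** The experiment of [1] uses the largest complete network that tolerates non-coherent transmission. Without noise it would converge. With weak noise its growth exponent is at least $c(\sigma^2)^{1/4}$, so lowering the noise helps very slowly. We have not computed $\sigma_0$, and so do not certify the particular level of $-60$ dB.

**Theorem 4.** Let Assumption 1 hold with $\sigma=0$, and use protocol (2). For each $\epsilon\in(0,4)$ and all sufficiently large $N$:

- a) If $\alpha\le(4-\epsilon)/\ln N$, the system achieves almost sure consensus, and $V(k)$ decays exponentially a.s.
- b) If $\alpha\ge(4+\epsilon)/\ln N$, the system diverges exponentially.

For every fixed $N\geq 2$, the conclusion of a) holds for all sufficiently small $\alpha$.

*Proof:* See Appendix E.

## IV. Extension to Time-varying Topology

The obstruction at six agents is local. It needs no symmetry, connectivity or self-links.

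**Assumption 2.** $P_{ij}(k)\le1/6$ for all $i,j,k$, and $s_i(0)>0$ for all $i$.

Given the first condition, the second holds whenever the initial states are distinct.

**Theorem 5.** There are absolute constants $g,\zeta_0>0$ with the following property. If Assumption 2 holds and $0\le\zeta_i(k)\le\zeta_0$ for all $i,k$, then protocol (1) satisfies
$$\liminf_{k\to\infty}k^{-1}\ln x_i(k)\ge g\quad\text{a.s. for all } i.$$

*Proof:* See Appendix F.

By Theorem 1 a) with $N=5$, the statement is false with $1/5$ in place of $1/6$.

## V. Numerical Results

Lemma 2 rests on three inequalities for $S_n=\sum_{j\le n}X_j^2$. Integration by parts and the substitution $x=\sinh(\theta/2)$ give
$$\phi(t):=\mathbb Ee^{-tX_1^2}=\int_0^\infty\frac{e^{-tx^2}\,dx}{(1+x^2)^{3/2}}=\tfrac t2e^{t/2}\big[K_1(\tfrac t2)-K_0(\tfrac t2)\big],$$
where $K_0,K_1$ are the modified Bessel functions. Table I lists $\phi_j=\phi(4^{-j})$ to five decimals.

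**Table I**

| $j$ | $\phi_j$ | $j$ | $\phi_j$ |
|---|---|---|---|
| −2 | 0.21221 | 3 | 0.96856 |
| −1 | 0.38382 | 4 | 0.98951 |
| 0 | 0.60345 | 5 | 0.99671 |
| 1 | 0.79650 | 6 | 0.99901 |
| 2 | 0.91417 | 7 | 0.99971 |

These ten values and a quadrature with an explicit error bound give the following.

**Lemma 3.** $\mathbb E\ln S_5<1.75$, $\ \mathbb E\ln S_6>2.015$, and $\mathbb ES_5^{1/4}>1.63$.

*Proof:* See Appendix G.

## VI. Conclusion

On the complete network with i.i.d. Rayleigh fading, non-coherent transmission alone defeats the energy-ratio protocol exactly when there are at least six agents. Smaller networks agree, on a biased value, and weak noise makes them diverge at a rate that is a fractional power of the noise level. The divergence criterion extends to general topologies. Classifying the networks in which some link has a share above $1/6$ remains open.

## References

[1] H. Yang, X. Chen, L. Huang, S. Dey, and L. Shi, "Distributed average consensus via noisy and non-coherent over-the-air aggregation," arXiv:2403.06920, 2024.

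[2] F. Molinari, S. Stańczak, and J. Raisch, "Exploiting the superposition property of wireless communication for average consensus problems in multi-agent systems," *European Control Conference*, 2018.

[3] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," arXiv:2211.10777.

[4] Y. Deng, Z. Chen, and E. G. Larsson, "Non-coherent over-the-air distributed consensus: Algorithm design and power control optimization," arXiv:2611.03378, 2026.

[5] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[6] B. Derrida and H. J. Hilhorst, "Singular behaviour of certain infinite products of random 2×2 matrices," *J. Phys. A*, vol. 16, 1983.

[7] G. Genovese, G. Giacomin, and R. L. Greenblatt, "Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices," *Comm. Math. Phys.*, vol. 351, 2017.

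[8] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[9] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

## Appendix A: Proof of Lemma 1

Condition on $\mathcal F_k$, and let $\eta_1,\eta_2$ be the complex data and pilot signals at agent $i$. They are jointly circular Gaussian, with
$$\mathbb E\eta_1\eta_2^*=m_i\,\mathbb E|\eta_2|^2,\qquad \mathbb E|\eta_1|^2=q_i\,\mathbb E|\eta_2|^2 .$$
Hence $\eta_1=m_i\eta_2+s_i\eta_3$, where $\eta_3$ is an independent copy of $\eta_2$ (an auxiliary variable if $s_i=0$). The ratio $Z_i=\eta_3/\eta_2$ is rotation invariant with $\mathbb P(|Z_i|>t)=1/(1+t^2)$, and different receivers are independent. This proves a). Integrating out $\operatorname{Im}Z_i$, and separately conditioning on $\eta_2$, gives d).

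For b), $\xi_i=\ln\big(|1+u_iZ_i|^2/(1+u_i^2)\big)$ is a difference of logarithms of two unit exponential variables. This gives the mean and the fourth moment. Outside the disc $|1+w|<1/2$ we have $\ln^2|1+w|\le C_b|w|^b$. On that disc the density of $u_iZ_i$ is at most $16u_i^2/\pi$. Since $\mathbb E|Z_i|^b<\infty$, the last bound follows.

For c), use the triangle inequality and
$$1+u\operatorname{Re}z\le|1+uz|\le1+u\operatorname{Re}z+u^2|z|^2/2 .$$
The density of $Y^u(Z_i)$ is the integral of $f(|z|)=\pi^{-1}(1+|z|^2)^{-2}$ along a circle or a line. Such a curve has length at most $2\pi R$ inside a disc of radius $R$. The density is therefore at most $\int_0^\infty2\pi R\,|f'(R)|\,dR=\pi/2$. ∎

We record a consequence. Below, $M=1+\max_j|Z_j|$, so $\mathbb P(M>t)\le C/t^2$.

**Lemma 4.** Fix $n\ge2$. For $a\in\mathbb R^n$, $s\in(0,\infty)^n$ and $u\in[0,\infty)^n$, let
$$\Theta_u=\ln\frac{\operatorname{var}\big((a_j+s_jY^{u_j}(Z_j))_{j\le n}\big)}{(\operatorname{sd}(a)+\max_js_j)^2}.$$
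Then $\mathbb E\Theta_u^4\le C_n$. Also, $\mathbb E|\Theta_u-\Theta_0|\to0$ as $\max_ju_j\to0$, uniformly in $a$ and $s$.

*Proof:* Rescale and relabel so that $s_1=\max_js_j$ and $\operatorname{sd}(a)+s_1=1$. Then $D_u=e^{\Theta_u/2}$ satisfies $1-s_1M\le D_u\le M$.

Let $t\le1/2$. If $s_1<\sqrt t$, the lower bound gives $\mathbb P(D_u\le t)\le Ct$. If $s_1\ge\sqrt t$, the event $D_u\le t$ forces the first two entries to lie within $\sqrt{2n}\,t$ of each other. By Lemma 1 c), this has probability at most $C\sqrt t$.

Both tails of $\Theta_u$ are thus uniformly exponential. Finally, $|D_u-D_0|\le M^2\max_ju_j$. This gives uniform convergence of $\Theta_u-\Theta_0$ to zero in probability, and hence in $L^1$. ∎

We will also use, without further comment, that a sum of $k$ martingale differences with bounded second moments is $o(k)$ a.s.

## Appendix B: Proof of Lemma 2

We first bound the cost of centering. Let
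$$c_n=2\int_0^1\frac{t^{n-2}}{1+t}\,dt,\qquad c_5=\tfrac53-2\ln2,\qquad c_6=2\ln2-\tfrac76 .$$
For independent centered Gaussians $w_1,\dots,w_n$ with variances $\tau_j>0$, put $S=\sum w_j^2$ and $Q=\sum(w_j-\bar w)^2$. We claim that
$$\mathbb E\ln Q\ge\mathbb E\ln S-c_n,\qquad \mathbb EQ^p\ge(1-pc_n)\,\mathbb ES^p\quad(0<p<1).\tag{3}$$

Set $v_j=(1+2t\tau_j)^{-1}$ and $G(t)=\prod_jv_j^{1/2}=\mathbb Ee^{-tS}$. The matrix determinant lemma gives $\mathbb Ee^{-tQ}=G\bar v^{-1/2}$. Moreover, $-dG=\frac n2G(1-\bar v)\,dt/t$, and $\sqrt{\bar v}\ge G^{1/n}$ by the AM–GM inequality. Therefore
$$\big(\mathbb Ee^{-tQ}-\mathbb Ee^{-tS}\big)\frac{dt}t=\frac{2\,|dG|}{n\sqrt{\bar v}(1+\sqrt{\bar v})}\le f(G)\,|dG|,\qquad f(G)=\frac2{nG^{1/n}(1+G^{1/n})}.$$
Since $\int_0^1f=c_n$, integration proves the first claim.

For the second, multiply by $pt^{-p}/\Gamma(1-p)$ before integrating. The left side becomes $\mathbb ES^p-\mathbb EQ^p$. As functions of $G$, $t^{-p}$ increases and $f$ decreases. Chebyshev's integral inequality therefore bounds the right side by
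$$\frac{pc_n}{\Gamma(1-p)}\int_0^1t^{-p}\,dG=pc_n\,\mathbb ES^p .$$
This proves (3). By Lemma 1 d) and conditioning, (3) also holds for $w_j=s_jX_j$.

*Part a).* Averaging over the signs of the $X_j$ and applying Jensen's inequality gives
$$2\lambda_n\le\mathbb E\ln(S_n/n)+\ln(1-1/n).$$
The right side increases with $n$, because $S_n/n$ is the mean of its leave-one-out averages. For $n\le5$, Lemma 3 bounds it by $1.75-\ln(25/4)<-0.08$.

The function $\kappa\mapsto\mathbb EA_n^\kappa$ is finite and strictly convex on $[0,2)$, with slope $\lambda_n<0$ at zero. It tends to $\mathbb EA_n^2=\infty$ as $\kappa\uparrow2$. Hence $\kappa_n$ exists and is unique. By (3) and Lemma 3,
$$\mathbb EA_5^{1/2}\ge5^{-1/4}(1-c_5/4)\cdot1.63>1.01,$$
so $\kappa_5<1/2$.

*Part b).* Anderson's inequality [9] states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Apply it to the sets $\{\operatorname{var}\le t\}$, conditionally on the mixing scales. It then suffices to treat $a=0$.

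The function $\theta\mapsto\mathbb E\ln\sum_je^{\theta_j}X_j^2$ is convex and symmetric, so it is at least $\bar\theta+\mathbb E\ln S_6$. With $\theta_j=\ln s_j^2$, (3) gives
$$\mathbb E\ln\operatorname{var}\big((s_jX_j)_j\big)\ge\bar\theta+\mathbb E\ln S_6-\ln6-c_6 .$$
Since $\ln6+c_6=\ln24-\frac76<2.0114$, Lemma 3 completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

Theorem 1 b) is a special case of Theorem 5, proved independently in Appendix F. Let $N\le5$, $A=A_N$ and $\kappa=\kappa_N$. Fix $b$ with $\kappa<b<\min(2,2\kappa)$, so that $1<\mathbb EA^b<\infty$. Define
$$\rho(u)=\min(u,1)^b,\qquad U_u=\frac{\operatorname{sd}\big((|1+uZ_i|)_i\big)}{\frac1N\sum_i|1+uZ_i|},\qquad L_u=\ln\frac{\frac1N\sum_i|1+uZ_i|^2}{1+u^2},$$
and $\Delta(u)=\mathbb EL_u$. Note that $1+U_u^2\le N$. Under (1),
$$\frac{\operatorname{sd}(r(k+1))}{\bar r(k+1)}=U_{u(k)},\qquad \ln\bar x(k+1)=\ln q(k)+L_{u(k)} .\tag{4}$$

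**Lemma 5.** With constants depending only on $N$:

- a) $\mathbb E|U_u^\kappa-(uA)^\kappa|\le Cu^b$.
- b) $0\le\Delta(u)\le C\rho(u)$ and $\mathbb EL_u^2\le C\rho(u)$.
- c) $\mathbb E\rho(U_u)-\rho(u)\ge c\rho(u)-C\Delta(u)$.
- d) There is a function $F(u)\asymp\min(u,1)^\kappa$, Lipschitz in $u^\kappa$, with $F(u)-\mathbb EF(U_u)\asymp\rho(u)$.

*Proof:* a) If $uM\le1/2$, Lemma 1 c) gives $U_u,uA\le2uM$ and $|U_u-uA|\le C(uM)^2$. The difference of $\kappa$-th powers is then at most $C(uM)^{\min(2\kappa,\kappa+1)}$. If $uM>1/2$, both powers are at most $C(uM)^\kappa$. In either case the difference is at most $C(uM)^b$, and $\mathbb EM^b<\infty$.

b) We have $L_u=\ln(\frac1N\sum_ie^{\xi_i})$, so $|L_u|\le\max_i|\xi_i|$. Jensen's inequality and Hoeffding's lemma give $0\le L_u-\bar\xi\le\frac12\max_i\xi_i^2$. Now apply Lemma 1 b).

c) As $u\to0$, $U_u/u\to A$. By Fatou's lemma and $\mathbb EA^b>1$, we get $\mathbb E\rho(U_u)\ge(1+c)\rho(u)$ for $u$ below some $\epsilon_1>0$.

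For $u\ge\epsilon_1$, it suffices to show $\Delta(u)\ge c$. Now $\Delta(u)$ is the expected logarithm of the ratio of the arithmetic to the geometric mean of the numbers $|u^{-1}+Z_i|^2$. This ratio is at least 1. It is bounded away from 1 on the event $\{|Z_1|\le1,\ |Z_2|\ge2+3/\epsilon_1\}$, which has positive probability.

d) Put $p=b/\kappa$. Let $\psi(y)=y-y^p/p$ on $[0,1]$, and let $\psi$ be constant on $[1,\infty)$. It is concave and 1-Lipschitz. Since $\mathbb EA^\kappa=1$ and $A$ has support $[0,\infty)$, strict Jensen's inequality shows that
$$\big(\psi(y)-\mathbb E\psi(A^\kappa y)\big)/y^p$$
is positive on $(0,1]$. It is continuous there. As $y\to0$, it tends to $(\mathbb EA^b-1)/p>0$ by dominated convergence, since $0\le t-\psi(t)\le t^p/p$. So it lies between two positive constants.

Take $F(u)=\psi((u/\epsilon_2)^\kappa)$. For $u\le\epsilon_2$ and $y=(u/\epsilon_2)^\kappa$, part a) gives
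$$|\mathbb EF(U_u)-\mathbb E\psi(A^\kappa y)|\le C\epsilon_2^{b-\kappa}y^p .$$
A small fixed $\epsilon_2$ thus proves d) for $u\le\epsilon_2$.

For $u\ge\epsilon_2$, $F(u)$ is the maximum of $F$. If all $|Z_i|\in[R,R+1]$, with $R$ large in terms of $\epsilon_2$, then $U_u\le\epsilon_2/2$. Hence $F(u)-\mathbb EF(U_u)\asymp1$. ∎

Now let $\sigma=0$, so that $u(k+1)=U_{u(k)}$ and $q=\bar x$. Telescoping d) gives $\sum_k\mathbb E\rho(u(k))<\infty$. Thus $u(k)\to0$ a.s. and $\mathbb EF(u(k))\to0$. Telescoping d) and c), and using b), we obtain
$$\sum_k\mathbb E\Delta(u(k))\asymp\sum_k\mathbb E\rho(u(k))\asymp F(u(0))\asymp u(0)^\kappa .\tag{5}$$

By (4), $\ln\bar x(k)-\sum_{t<k}\Delta(u(t))$ is a martingale. It is bounded in $L^2$ by b) and (5). Hence $\ln\bar x(k)$ converges a.s. and in $L^1$ to a finite limit $\ln x^*$. Since $u(k)\to0$, every $x_i(k)$ tends to $x^*$.

Taking expectations and using (5) gives the bias estimate of Theorem 2. Started from step 1, that estimate and Jensen's inequality give $\mathbb E[x^*\mid\mathcal F_1]\ge\bar x(1)$. The right side has infinite mean because $\mathbb E|Z_i|^2=\infty$.

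Finally, by Lemma 4 the increments of $\ln s^2(k)$ have bounded second moments, and their conditional means tend to $2\lambda_N$. So $k^{-1}\ln s^2(k)\to2\lambda_N$ a.s. Since $V(k)/s^2(k)\to4Nx^*$, Theorem 1 a) follows. ∎

## Appendix D: Proof of Theorem 3

Keep the notation of Appendix C. Take $\zeta\le1$ and put $\theta=\zeta^{\kappa/2}\asymp\sigma^\kappa$. The definitions and (4) give
$$1+u(k+1)^2=(1+U_{u(k)}^2)(1+\zeta)\big(1+\zeta/\bar x(k+1)\big),\tag{6}$$
$$\ln\bar x(k+1)-\ln\bar x(k)=L_{u(k)}+\ln\frac{1+\zeta/\bar x(k)}{1+\zeta}.\tag{7}$$
In particular, $u(k+1)\ge\max(U_{u(k)},\sqrt\zeta)$. Write $\langle f\rangle_k=\frac1k\sum_{t=1}^kf(u(t))$. For bounded nondecreasing $H$, telescoping gives
$$\limsup_k\big\langle\mathbb EH(U_u)-H(u)\big\rangle_k\le0\quad\text{a.s.}\tag{8}$$

*Lower bound.* Let $\chi(y)=y-1-\ln y$ for $y\ge1$, and $\chi(y)=0$ otherwise. It is convex, nondecreasing and 1-Lipschitz. The function $\mathbb E\chi(A^\kappa y)-\chi(y)$ is continuous on $[1,\infty)$ and positive by strict Jensen's inequality. It tends to $-\kappa\lambda_N>0$ at infinity, so it is at least some $c>0$.

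Put $W(u)=\theta\chi\big(\min(u,\sqrt N)^\kappa/\theta\big)$. Then
$$\mathbb EW(U_u)-W(u)\ge c\theta-C\rho(u)\qquad(u\ge\sqrt\zeta).$$
For $u\le1$ this follows from Lemma 5 a). For $u>1$ it follows from $0\le W\le N$.

Applying (8) to $W$ gives $\liminf\langle\rho\rangle_k\ge c\theta$. Applying (8) to $\rho$, with Lemma 5 c), then gives $\liminf\langle\Delta\rangle_k\ge c\theta$. By (7),
$$\liminf_k k^{-1}\ln\bar x(k)\ge c\theta-\zeta .$$
Since $\kappa<2$, this is at least $c\theta/2$ for small $\zeta$.

*Upper bound.* We now know that $\bar x(k)\ge1$ eventually. From then on, (6) gives $0\le u(k+1)^2-U_{u(k)}^2\le3N\zeta$. Since $t\mapsto t^{\kappa/2}$ is subadditive,
$$F(u(k+1))\le F(U_{u(k)})+C\theta .$$
Telescoping with Lemma 5 d) yields $\limsup\langle\rho\rangle_k\le C\theta$. The last term of (7) is eventually nonpositive, so Lemma 5 b) gives $\limsup k^{-1}\ln\bar x(k)\le C\theta$.

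Both bounds pass to each agent, because $\ln x_i(k+1)=\ln q(k)+\xi_i(k)=\ln\bar x(k)+o(k)$. ∎

## Appendix E: Proof of Theorem 4

*Step 1: the linearized drift.* For $w\in\mathbb R^N$ with $\bar w=0$ and $\operatorname{sd}(w)=1$, let
$$\ell(w)=\mathbb E\ln\operatorname{var}\big((1-\alpha)w+\alpha X\big),\qquad J=\mathbb E\ln\big((1-\alpha)^2+\alpha^2S_N/N\big).$$
Put $T=w^{\mathsf T}X/N$ and $D=(1-\alpha)^2+\alpha^2A_N^2$. The symmetry $X\to-X$ gives
$$\ell(w)=\tfrac12\mathbb E\ln\big(D^2-4\alpha^2(1-\alpha)^2T^2\big).$$
Using $D\ge2\alpha(1-\alpha)A_N$ and $NA_N^2\le S_N$, we get
$$J+\mathbb E\ln R\le\ell(w)\le J,\qquad R=\frac{N(A_N^2-T^2)}{S_N}=\frac{\|\Pi X\|^2}{\|X\|^2}.\tag{9}$$
Here $\Pi$ is the orthogonal projection onto $\{\mathbf 1,w\}^\perp$.

Let $N\ge3$. Sign symmetry and exchangeability give $\mathbb E(1-R)=2/N$. For a unit vector $e$ in the range of $\Pi$, we have $\|\Pi X\|\ge|e^{\mathsf T}X|$, and $e^{\mathsf T}X$ has density at most $\sqrt N/2$. Also $\mathbb P(S_N>t)\le N^2/t$. Hence $\mathbb E\ln^2R\le C\ln^2N$. Splitting at $R=1/2$ and using Cauchy–Schwarz gives
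$$\mathbb E\ln R\ge-CN^{-1/2}\ln N\tag{10}$$
with an absolute constant.

*Step 2: its sign.* Since $\mathbb P(X_1^2>t)\le1/(2t)$, we have $\mathbb E\ln(1+aX_1^2)\le a+\frac a2\ln(1+1/a)$ for $a>0$. For $\alpha<1$, put $\vartheta=\alpha^2/(1-\alpha)^2$. Subadditivity of $\ln(1+\cdot)$ gives
$$J\le-2\alpha+\vartheta\big(1+\tfrac12\ln(1+N/\vartheta)\big).$$
In case a), this is at most $\alpha(-\epsilon/2+o(1))$ as $N\to\infty$, uniformly in $\alpha$. It is also negative for fixed $N$ and small $\alpha$. In these cases $\sup_w\ell(w)<0$.

In case b), $\mathbb P(X_1^2>t)\sim1/(2t)$, so the weak law with truncation gives $S_N/(N\ln N)\to1/2$ in probability. With probability $1-o(1)$, we have $\alpha S_N/N\ge2+\epsilon/4$. On this event the integrand of $J$ is at least $\alpha\ln(1+\epsilon/4)$.

The negative part of that integrand, divided by $\alpha$, is uniformly bounded in $L^2$. Indeed, the integrand is at least $-4\alpha$ if $\alpha\le1/2$, and at least $\frac1N\sum_j\ln(X_j^2/4)$ otherwise. Thus $J\ge\alpha(\ln(1+\epsilon/4)-o(1))$. By (9) and (10), $\inf_w\ell(w)>0$ for large $N$.

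*Step 3: the nonlinear system.* Fix $N$ and $\alpha$. Under (2), $\ln(s^2(k+1)/s^2(k))$ is the variable $\Theta_u$ of Lemma 4, with $a=(1-\alpha)r(k)$ and $s_j=\alpha s(k)$. Also,
$$|\ln(m(k+1)/m(k))|\le\max_i\big|\ln|1+u(k)Z_i|\big|,\qquad u(k)\le\sqrt N .$$
By Lemmas 1 b) and 4, the increments of $\ln u(k)$ have bounded conditional second moments. Their conditional mean is $\ell(w)/2+o(1)$ as $u(k)\to0$, uniformly, where $w=(r-m\mathbf 1)/s$.

Suppose $\sup\ell<0$. Then the drift is at most $-2c$ when $u\le\epsilon_1$, for some $c,\epsilon_1>0$. By the Hájek–Rényi inequality for martingales, there is $K$ such that the martingale part stays below $K+ck$ forever with probability at least $1/2$. Starting from $u\le\epsilon_1e^{-K}$, this event gives $u(k)\le\epsilon_1e^{-ck}$ for all $k$.

Every other state enters $\{u\le\epsilon_1e^{-K}\}$ in one step if all $|Z_i|$ lie in a fixed, sufficiently distant unit interval. Exponential decay of $u$ thus has probability bounded below from every state. By Lévy's zero–one law it has probability one. Since $|m(k+1)/m(k)-1|\le u(k)M(k)$ and eventually $M(k)\le k$, the mean $m(k)$ has a finite positive limit. This proves a) and the final assertion.

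Suppose $\inf\ell>0$. Then the drift of $\ln u$ is at least $c-C\mathbf 1\{u>\epsilon_1\}$. Since $\ln u$ is bounded above, the times with $u(k)>\epsilon_1$ have positive lower density a.s. For $G(k)=\frac1N\sum_i\ln x_i(k)$, concavity of the logarithm and Lemma 1 b) give
$$G(k+1)\ge G(k)+\alpha\ln(1+u(k)^2)+\alpha\bar\xi(k).$$
So $\liminf G(k)/k>0$. The bound $x_i(k+1)\ge\alpha^2e^{G(k)+\xi_i(k)}$ proves b). ∎

## Appendix F: Proof of Theorem 5

All constants in this proof are absolute. If every $s_j(k)>0$, the next states are conditionally independent and have densities, so they are a.s. positive and distinct. By induction, $s_i(k),m_i(k)>0$ for all $i,k$.

Let $B$ be a set of six agents. By Lemmas 2 b) and 4, there is $\beta>0$ such that
$$\mathbb E\big[\ln\operatorname{var}(r_B(k+1))\,\big|\,\mathcal F_k\big]\ge\frac\delta2+\frac16\sum_{j\in B}\Big[\ln s_j^2(k)-\beta\ln(1+u_j^2(k))\Big].\tag{11}$$
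Indeed, the linearization error is at most $\delta/2$ when all $u_j$, $j\in B$, are small. It is always bounded, so otherwise the last term absorbs it.

The extreme points of $\{p:0\le p_j\le1/6,\ \sum_jp_j=1\}$ are the uniform distributions on six-element sets. Write row $i$ of $P(k+1)$ as a mixture of these, with weights $w_B$. Variance is concave in the distribution, so
$$\ln s_i^2(k+1)\ge\sum_Bw_B\ln\operatorname{var}(r_B(k+1))-\zeta_0 .\tag{12}$$
The AM–GM inequality and Lemma 1 b) give
$$\ln m_i^2(k+1)\ge\sum_jP_{ij}(k+1)\Big[\ln m_j^2(k)+\ln(1+u_j^2(k))+\xi_j(k)\Big]-2\zeta_0 .\tag{13}$$

The loss in (11) is $\beta$ times the gain in (13). They therefore cancel in the potential $z_i=\ln s_i^2+\beta\ln m_i^2$. With $\zeta_0=\delta/(4+8\beta)$, (11)–(13) yield, entrywise,
$$z(k+1)\ge P(k+1)z(k)+\tfrac\delta4\mathbf 1+e(k).$$
The entries of $e(k)$ are martingale differences with bounded fourth moments, by Lemmas 1 b) and 4.

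Iterating gives
$$z_i(k)\ge\min_jz_j(0)+\frac{\delta k}4+\sum_{t<k}\big[P(k)\cdots P(t+2)\,e(t)\big]_i ,$$
where an empty product is the identity. Each summand is a deterministic convex combination of entries of $e(t)$. By Burkholder's inequality, the sum has fourth moment $O(k^2)$. By Borel–Cantelli, it is $o(k)$ a.s.

Finally, $z_i\le(1+\beta)\ln q_i$ and $\ln x_i(k+1)=\ln q_i(k)+o(k)$. The theorem holds with $g=\delta/(4+4\beta)$. ∎

## Appendix G: Proof of Lemma 3

Let $h=\ln4$ and $\omega=2\pi/h$. The identity $|\Gamma(\mathrm iy)|^2=\pi/(y\sinh\pi y)$ gives
$$\eta:=2\sum_{l\ge1}|\Gamma(\mathrm il\omega)|<0.002 .$$
Fix $S>0$. Let $E$ be a unit exponential variable and $T=\log_4(S/E)$. With $\gamma$ denoting Euler's constant,
$$\mathbb P(T\ge j)=1-e^{-4^{-j}S},\qquad h\,\mathbb ET=\ln S+\gamma,\qquad \mathbb E4^{zT}=S^z\Gamma(1-z)\quad(\operatorname{Re}z<1).$$
For $0<p<1$, the fractional part $\{T\}$ has the boundedly convergent Fourier expansions
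$$\{T\}=\frac12-\sum_{l\ge1}\frac{\sin2\pi lT}{\pi l},\qquad 4^{-p\{T\}}=\sum_{l\in\mathbb Z}\frac{1-4^{-p}}{h(p+\mathrm il\omega)}\,e^{2\pi\mathrm ilT}.$$
Use them to compute $\mathbb E\lfloor T\rfloor$ and $\mathbb E4^{p\lfloor T\rfloor}$. The nonzero frequencies are bounded by
$$|\Gamma(1-p+\mathrm iy)|\le\Gamma(1-p)\,|\Gamma(1+\mathrm iy)|=\Gamma(1-p)\,|y\,\Gamma(\mathrm iy)|,$$
which follows from the product formula for $\Gamma$. Averaging over $S=S_n$ then gives
$$\Big|\mathbb E\ln S_n+\gamma-h\Big[\frac12+\sum_{j\ge1}(1-\phi_j^n)-\sum_{j\le0}\phi_j^n\Big]\Big|\le\eta,\tag{14}$$
$$\mathbb ES_n^p\ge\frac{ph}{(1+p\eta)\Gamma(1-p)}\sum_{j\in\mathbb Z}4^{pj}(1-\phi_j^n).\tag{15}$$

Outside Table I, use
$$\phi(t)\le\tfrac12\sqrt{\pi/t},\qquad 0\le1-\phi(t)\le\mathbb E\min(1,t|Z_1|^2)=t\ln(1+1/t).$$
Allowing for these tails and for rounding, the table gives
$$\sum_{j\ge1}(1-\phi_j^5)<1.265,\qquad\sum_{j\le0}\phi_j^5>0.088,$$
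$$\sum_{j\ge1}(1-\phi_j^6)>1.4235,\qquad\sum_{j\le0}\phi_j^6<0.052,$$
$$\sum_{j\in\mathbb Z}2^{j/2}(1-\phi_j^5)>5.78 .$$
Substitution in (14) gives $\mathbb E\ln S_5<1.75$ and $\mathbb E\ln S_6>2.015$. Substitution in (15), with $p=1/4$ and $\Gamma(3/4)<1.2255$, gives $\mathbb ES_5^{1/4}>1.63$. ∎
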